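# Batch size limits for one-shot estimation in linear expectile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot methods for streaming data summarize each batch separately and then merge the summaries. For expectile regression, their theory requires the batch size $n$ to exceed $\sqrt N$, where $N$ is the total sample size. This requirement is a main argument for renewable updating, and we determine how far it can be relaxed.

We consider i.i.d. data in equal batches, a fixed dimension, a fixed level $\tau\ne1/2$, and known bounds on the parameter, the design, the error variance and the error density. We allow any local estimator and any data-dependent weight matrices with eigenvalues bounded away from zero and infinity. The minimax mean squared error of the weighted average is then of order $N^{-1}+\{n\min(n,\log N)\}^{-2}$. Such an average can be asymptotically equivalent to the full-data estimator under every distribution in the model if and only if $n\log N/\sqrt N\to\infty$. Thus the square-root requirement can be relaxed by exactly one logarithm.

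For unrestricted weights, and for every other rational merging rule of bounded degree, root-$N$ consistency still requires $n\gtrsim\sqrt N/\log^3N$. If the error density is Hölder of order $s$, both thresholds hold with $N^{1/(2+s)}$ in place of $\sqrt N$.

**Keywords:** Streaming data; Expectile regression; One-shot estimation; Bias reduction; Lower bound

## 1. Introduction

When data arrive in batches that cannot be kept, each batch must be reduced to a summary. A renewable method computes that summary with the help of the current estimate (Luo and Song, 2020). A one-shot method computes it from the batch alone (Lin and Xi, 2011). The second approach lets batches be processed in any order or in parallel, so it is useful to know what it costs in accuracy.

For least squares it costs nothing, because the normal equations add across batches. Expectile regression (ER; Newey and Powell, 1987) weights each residual according to its sign, and these signs depend on the unknown parameter. The one-shot estimators DCER (Song et al., 2021) and PAER (Pan et al., 2024) therefore take matrix-weighted averages of local ER fits. Cao, Wang and Hu (2026) point out that the theory for PAER needs batches larger than $\sqrt N$. They propose a renewable estimator, ReER, and state that it matches the full-data estimator provided that the first batch is large. Later work on online expectile estimation treats abnormal batches (Cao and Wang, 2026) and dependent data (Lee, Zummo and Wu, 2026).

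This comparison leaves open whether ReER's guarantee could be obtained without sequential updating, by better local estimators or better weights. For smooth losses, bias correction improves the risk of averaging from $O(N^{-1}+n^{-2})$ to $O(N^{-1}+n^{-3})$ (Zhang, Duchi and Wainwright, 2013). The closest negative results that we know concern prescribed local estimators: empirical risk minimizers in Rosenblatt and Nadler (2016), and regression quantiles in Volgushev, Chao and Cheng (2019). They do not exclude a better choice.

We optimize over that choice, under the distributional conditions of Cao et al. (2026). First, we construct a local estimator whose bias is $O\{1/(n\log N)\}$ for $n\ge\log N$. Its plain average matches the full-data estimator whenever $n\gg\sqrt N/\log N$. Second, we prove that no local estimator does better, even with well-conditioned data-dependent weights. The risk bounds match up to constants for every batch size and number of batches. Below the threshold, each method fails at one fixed distribution. Finally, we remove all restrictions on the weights and allow any rational merging rule of bounded degree. The required batch size then falls by at most a further factor $\log^2N$.

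Several ingredients have precedents. Estimating a polynomial approximation without bias, and gaining a logarithm by doing so, goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). Zhou and Li (2019) use a Fourier cutoff for bias reduction in Gaussian models. Our parameter is defined only implicitly, and we reach it through a smoothed form of the root-counting integral of Kac (1943). General bias–variance obstructions appear in Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023). Our bound for rational rules adapts the sign-change argument of Minsky and Papert (1969).

Section 2 defines the rules and constructs the estimator. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Model and Notations

Fix $p\ge1$ and $\tau\in(0,1)\setminus\{1/2\}$. The batches $\mathcal D_1,\dots,\mathcal D_b$ each contain $n$ observations $z=(x,y)\in\mathbb R^p\times\mathbb R$. All $N=nb$ observations are independent with law $P$. With $\psi(u)=|\tau-I(u<0)|\,u$, the model is
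$$y=x^\top\beta_0+\epsilon,\qquad E\{\psi(\epsilon)\mid x\}=0.$$
The oracle estimator $\hat\beta^\star$ minimizes the sum of $\rho_\tau(y-x^\top\beta)$ over all observations, where $\rho_\tau(u)=u\psi(u)/2$. The gradient and Hessian of one term are
$$g(z,\beta)=-x\,\psi(y-x^\top\beta),\qquad W(z,\beta)=|\tau-I(y<x^\top\beta)|\,xx^\top .$$
Their expectations are $g_P(\beta)$ and $W_P(\beta)$, and $\Sigma_w=W_P(\beta_0)$. The influence function is $\Lambda(z)=\Sigma_w^{-1}x\psi(\epsilon)$. We write $\Lambda_t$ for its mean over $\mathcal D_t$ and $\bar\Lambda$ for its mean over all the data. Throughout,
$$L=\min\{n,\log(eN)\},$$
and $K$ is the constant that bounds the model in Section 3.

An **averaging rule** is an estimator
$$\bar\beta=\Big(\sum_{t=1}^bA_t\Big)^{-1}\sum_{t=1}^bA_tT_t,\qquad T_t=T(\mathcal D_t),\quad A_t=A(\mathcal D_t),\tag{1}$$
where $T$ is any measurable map into $\mathbb R^p$, and $A$ is any measurable symmetric matrix with $K^{-1}I\preceq A\preceq KI$. Both maps may depend on $n$, $b$ and the constants of the model.

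A real statistic has *order at most $D$* if it is a finite sum of measurable terms, each depending on at most $D$ batches. A **rational rule of order $D$** is an estimator whose coordinates are ratios of such statistics. Its error is taken to be infinite when a denominator vanishes. No moment, continuity or conditioning assumption is placed on these statistics.

### 2.2 A local estimator with reduced bias

Under the conditions below, $g_P$ is a bijection of $\mathbb R^p$ with Jacobian $W_P$ and root $\beta_0$. For a kernel $\kappa_h$ concentrated near zero, a change of variables gives
$$\int\beta\,\kappa_h(g_P(\beta))\det W_P(\beta)\,d\beta=\int g_P^{-1}(v)\,\kappa_h(v)\,dv\approx\beta_0 .$$
Both $g_P(\beta)$ and $W_P(\beta)$ are expectations. If $\kappa_h$ is replaced by a polynomial, the integrand on the left therefore has an exactly unbiased estimator.

Fix a function $\kappa$ on $\mathbb R^p$ whose Fourier transform is real, even, smooth, supported in the unit ball and equal to one near zero. Then $\int\kappa=1$ and all other moments of $\kappa$ vanish. Put $\kappa_h(v)=h^{-p}\kappa(v/h)$ and $B=\{\beta:\|\beta\|\le K+1\}$.

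**Algorithm 1.** The input includes a small constant $c_0>0$.

1. Set $h=(c_0nL)^{-1/2}$. If $h>1$, return $0$.
2. Let $q$ be the Taylor polynomial of $\kappa_h$ at zero of degree $m=\lfloor n/2\rfloor-p$. Expand $q(v)\det W$ into monomials in the entries of $(v,W)$.
3. For batch $t$, evaluate the factors of each monomial at the corresponding entries of $(g(z,\beta),W(z,\beta))$, using a different observation for each factor. Average over all ordered choices of observations. Call the sum over monomials $M_t(\beta)$.
4. Set $T_t=\int_B\beta\,M_t(\beta)\,d\beta$ and return $\bar\beta=b^{-1}\sum_tT_t$.

By construction,
$$ET_t=\int_B\beta\,q(g_P(\beta))\det W_P(\beta)\,d\beta.\tag{2}$$

### 2.3 Some remarks

Algorithm 1 is an averaging rule with $A=I$. It carries a single $p$-vector between batches.

By Cramer's rule, every estimator of the form (1) is rational of order $p$. This remains true if the weights are unbounded, indefinite or dependent on $t$. Hence PAER and DCER are rational rules, and they remain so under any bias correction of the local fits.

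The class also contains every rational function of bounded degree of sums of batch summaries, whatever the dimension of the summaries. It even contains one full-data Newton step from a pilot fitted to the first batch, which has order $p+1$. ReER is built differently: its summary of batch $t$ depends on all earlier batches through the current estimate.

## 3. Large Sample Properties

Let $\|f\|_{(0)}=\sup|f|$. For $s>0$, let $\|f\|_{(s)}$ be the Hölder norm: the maximum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant of the last one, with exponent $s+1-\lceil s\rceil$. For $s\ge0$, let $\mathcal P_s$ be the set of laws satisfying the following conditions.

- **(C1)** $\|\beta_0\|\le K$.
- **(C2)** $E\{\psi(\epsilon)\mid x\}=0$ and $E(\epsilon^2\mid x)\le K$.
- **(C3)** $\|x\|\le K$ and $\lambda_{\min}(Exx^\top)\ge1/K$.
- **(C4)** Given $x$, the error has a positive density with $\|f(\cdot\mid x)\|_{(s)}\le K$.

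For $s=0$, these are the distributional conditions of Cao et al. (2026) with explicit bounds. We take $K\ge p$ sufficiently large in terms of $(p,s,\tau)$. Positive constants $c,C$ depend only on $(p,s,\tau,K)$ unless stated otherwise.

**Theorem 1 (Accuracy of Algorithm 1).** *If $c_0$ is a sufficiently small constant depending on $(p,s,\tau,K)$, then for all $n,b\ge1$ the output of Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P_s}E\|\bar\beta-\beta_0-\bar\Lambda\|^2\le C\Big\{(nL)^{-(2+s)}+N^{-1-1/(5+2s)}\Big\}.$$

**Theorem 2 (Minimax risk of averaging).** *For all $n,b\ge1$, with the infimum taken over averaging rules,*
$$c\Big\{\frac1N+\frac1{(nL)^{2+s}}\Big\}\le\inf_{\bar\beta}\sup_{P\in\mathcal P_s}E\|\bar\beta-\beta_0\|^2\le C\Big\{\frac1N+\frac1{(nL)^{2+s}}\Big\}.$$

The limits below are taken along any given sequence of pairs $(n,b)$ with $N\to\infty$.

**Theorem 3 (Exact condition for oracle equivalence).** *There is a sequence of averaging rules such that*
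$$\sqrt N(\bar\beta-\hat\beta^\star)\xrightarrow{p}0\quad\text{under every }P\in\mathcal P_s$$
*if and only if*
$$\frac{n\log N}{N^{1/(2+s)}}\to\infty.\tag{3}$$
*Under (3), Algorithm 1 achieves this convergence uniformly over $\mathcal P_s$.*

**Theorem 4 (Lower bound for rational rules).** *Fix $D\ge1$. There is $c_D>0$, depending on $(D,p,s,\tau,K)$, such that for all $n,b\ge1$ every rational rule $\check\beta$ of order $D$ satisfies*
$$\sup_{P\in\mathcal P_s}P\Big\{\|\check\beta-\beta_0\|\ge c_D\,(nL^3)^{-(2+s)/2}\Big\}\ge c_D .$$
*If $\liminf n(\log N)^3/N^{1/(2+s)}=0$, then for every sequence of such rules there is a fixed $P\in\mathcal P_s$ under which $\sqrt N(\check\beta-\beta_0)$ is not bounded in probability.*

**Remark 1.** For $s=0$, condition (3) says that the number of batches is $o(\sqrt N\log N)$. At the other extreme, once $\log N\ge n$, the best risk of averaging stays at order $n^{-4}$, however many further batches arrive.

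**Remark 2.** The lower bounds use a known design with an intercept, and errors independent of the covariates. They need $\tau\neq1/2$. At $\tau=1/2$ the oracle estimator is itself rational of order $p$, even for $n=1$.

**Remark 3.** Sequential updating escapes these bounds. Let $\mu=\min(\tau,1-\tau)/K$. Stochastic gradient descent with steps $1/(\mu i)$, projected onto $\{\|\beta\|\le K\}$, has mean squared errors satisfying $e_i\le(1-2/i)e_{i-1}+C/i^2$. Its risk is therefore at most $C/N$ over $\mathcal P_0$, for every $n$ (Nemirovski et al., 2009). For $n=N^a$ with $0\le a<1/2$, every rational rule of fixed order is worse by a power of $N$.

## 4. Conclusion and Discussion

Under a bounded error density, the square-root batch size requirement is intrinsic to one-shot averaging in ER, apart from logarithms. For well-conditioned weights the exact boundary is $\sqrt N/\log N$. The small-batch guarantee stated for ReER therefore cannot be obtained from PAER or DCER by changing the weights or the local fits. Any finite amount of extra smoothness lowers the exponent but leaves a polynomial requirement.

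The results have three limitations. First, Algorithm 1 serves to show what is attainable; it uses $K$ and $s$, and we make no claim about its practical performance. Second, a factor $\log^2N$ separates the sufficient and necessary batch sizes for general rational rules. Third, the lower bounds do not cover other merging operations, such as taking a median of all stored local estimates or minimizing a loss tabulated on a fine grid.

## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cao, W. and Wang, S. (2026). Renewable online expectile regression for heterogeneous streaming data with abnormal batches. arXiv:2609.33349.

Cao, W., Wang, S. and Hu, X. (2026). Renewable estimation in linear expectile regression models with streaming data sets. arXiv:2602.22687.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

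Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Ann. Statist.* 17.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61.

Kac, M. (1943). On the average number of real roots of a random algebraic equation. *Bull. Amer. Math. Soc.* 49.

Lee, Y., Zummo, J. and Wu, W. B. (2026). Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. *Stat. Interface* 4.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *J. R. Stat. Soc. B* 82.

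Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.

Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* 55.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pan, Y. et al. (2024). Renewable estimation in expectile regression model with streaming data sets. Cited as described in Cao, Wang and Hu (2026).

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Inf. Inference* 5.

Song, S., Lin, Y. and Zhou, Y. (2021). Linear expectile regression under massive data. *Fundamental Research* 1.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.* 47.

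Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv preprint.

## Appendix A. Technical Proofs

Write $\underline\tau=\min(\tau,1-\tau)$, so that $\mu=\underline\tau/K$. By (C3), $\mu I\preceq W_P(\beta)\preceq K^2I$ for all $\beta$. By (C2), $E\Lambda=0$ and $E\|\bar\Lambda\|^2\le C/N$.

### A.1 Lemmas for the upper bound

**Lemma 1.** *Uniformly over $\mathcal P_s$, we have $\hat\beta^\star=\beta_0+\bar\Lambda+o_p(N^{-1/2})$.*

*Proof.* Let $\hat g$ and $\hat W$ be the full-sample means of $g$ and $W$. Since $\hat g(\beta_0)=-\Sigma_w\bar\Lambda$, integrating $\hat W$ along a segment gives
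$$\|\hat g(\beta_0+\bar\Lambda)\|\le\|\bar\Lambda\|\Big\{\|\hat W(\beta_0)-\Sigma_w\|+\frac{K^2}N\sum_{i=1}^N I(|\epsilon_i|\le K\|\bar\Lambda\|)\Big\}.$$
The first term in braces is $O_p(N^{-1/2})$. On $\{\|\bar\Lambda\|\le N^{-1/4}\}$, the second is bounded by a variable with mean at most $CN^{-1/4}$, by (C4). So the left side is $o_p(N^{-1/2})$. With probability tending to one, the mean empirical loss is $\mu/2$-strongly convex, which gives the claim. All these bounds are uniform in $P$. ∎

**Lemma 2.** *Let $R_0=K^2(2K+1)$ and $1\le1/h\le n/(25R_0)$. Define $T_1$ by steps 2–4 of Algorithm 1. Then, with constants independent of $h$ and $n$,*
$$\|ET_1-\beta_0\|\le Ch^{2+s},\qquad E\|T_1-ET_1-\Lambda_1\|^2\le\frac{C_*h^2}{n}\exp\Big(\frac{C_*}{nh^2}\Big).$$

*Proof.* **Step 1: the inverse of the gradient.** If $F(\cdot\mid x)$ is the conditional distribution function of $\epsilon$, then
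$$\nabla g_P(\beta)=W_P(\beta)=E\big[\{\tau+(1-2\tau)F(x^\top(\beta-\beta_0)\mid x)\}\,xx^\top\big].$$
By (C4), $W_P$ has bounded Hölder norm of order $1+s$. Since $W_P\succeq\mu I$, the map $g_P$ has a global Lipschitz inverse $\Gamma$, with $\Gamma(0)=\beta_0$. The identity $\nabla\Gamma=W_P(\Gamma)^{-1}$ and the chain rule show that $\nabla\Gamma$ also has bounded Hölder norm of order $1+s$. Hence there is a polynomial $\Pi$ with $\Pi(0)=\beta_0$ such that, for all $v$,
$$\|\Gamma(v)-\Pi(v)\|\le C\|v\|^{2+s},\qquad\|\Gamma(v)-\beta_0-\Sigma_w^{-1}v\|\le C\|v\|^2.\tag{A.1}$$

The set $V=g_P(B)$ contains the ball of radius $\mu$ about zero and lies in the ball of radius $R_0$. Under the substitution $v=g_P(\beta)$, we have $d\beta\le C\,dv$ and $\|\beta-\beta_0\|\le C\|v\|$.

**Step 2: kernel bounds.** Let $\alpha$ be a multi-index with $|\alpha|=k$. For each fixed integer $r$, integration by parts in the Fourier integral gives
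$$|\partial^\alpha\kappa(v)|\le C_r(k+1)^r(1+\|v\|)^{-r}\le C_r'2^k(1+\|v\|)^{-r}.$$
Thus, for each fixed $j\ge0$,
$$\int\|v\|^j|\partial^\alpha\kappa_h(v)|\,dv\le C_jh^j(2/h)^k.\tag{A.2}$$

For real $u$, the remainder of $e^{iu}$ after $j$ Taylor terms is at most $|u|^j/j!\le2^{-j}e^{2|u|}$. Apply this inside the Fourier integral with $j=\max(m-k+1,0)$. For $\|v\|\le R_0$ we get
$$|\partial^\alpha(q-\kappa_h)(v)|\le Ch^{-p}(2/h)^k\,2^{-m}e^{2R_0/h}\le Ch^{-p}(2/h)^ke^{-n/4}.$$
Since $n\ge1/h$, we have $h^{-p}e^{-n/4}\le Ch^{2+s}$. Outside $V$, we have $1+\|v\|\le C\|v\|^{2+s}$ and can use (A.2). Consequently, for all $k\ge0$,
$$\int(1+\|v\|)\,\big|I(v\in V)\,\partial^\alpha q(v)-\partial^\alpha\kappa_h(v)\big|\,dv\le Ch^{2+s}(2/h)^k.\tag{A.3}$$

**Step 3: bias.** By (2) and (A.3),
$$ET_1=\int_V\Gamma q=\int\Gamma\kappa_h+O(h^{2+s}).$$
The vanishing moments give $\int\Pi\kappa_h=\beta_0$. The bias bound now follows from (A.1) and (A.2).

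**Step 4: Hoeffding expansion.** Fix a smooth, compactly supported function $\chi_B$ equal to one on $B$. Given $z_1,\dots,z_k$ with $k\ge1$, put
$$a_i=1+|\epsilon_i|,\qquad G_i(\beta)=\chi_B(\beta)\{g(z_i,\beta)-g_P(\beta)\},\qquad g_u=g_P+\sum_{i=1}^ku_iG_i .$$
The sup norm and the Lipschitz constant of $G_i$ are at most $Ca_i$, and $G_i(\beta_0)=-x_i\psi(\epsilon_i)$. For a smooth function $\Phi$ and almost every $\beta$, define
$$\mathcal I[\Phi]=\partial_{u_1}\cdots\partial_{u_k}\{\Phi(g_u)\det\nabla g_u\}\big|_{u=0}.$$
By the product rule,
$$\mathcal I[\Phi]=\sum_{S\subseteq\{1,\dots,k\}}\nabla^{k-|S|}\Phi(g_P)[G_i:i\notin S]\;\cdot\;(\nabla^{|S|}\det)(W_P)[\nabla G_i:i\in S].\tag{A.4}$$
The derivatives of the determinant at $W_P$ are bounded, and they vanish for $|S|>p$.

Set $\Theta_k(z_1,\dots,z_k)=\int_B\beta\,\mathcal I[q]\,d\beta$. In each monomial of $M_1(\beta)$, write every factor as its mean plus a centered variable and expand. This gives
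$$T_1-ET_1=\sum_{1\le k\le n/2}\frac1{(n)_k}\sum_{i_1<\dots<i_k}\Theta_k(z_{i_1},\dots,z_{i_k}),\tag{A.5}$$
where $(n)_k=n(n-1)\cdots(n-k+1)\ge(n/2)^k$. Each $\Theta_k$ has mean zero in each argument, so the terms of (A.5) are orthogonal.

**Step 5: size of the terms.** Call a quantity *negligible* if its norm is at most $C^ka_1\cdots a_kh^{2-k}$, with $C$ independent of $k$. By (A.3) and (A.4), $\Theta_k$ differs negligibly from $\int_{\mathbb R^p}\beta\,\mathcal I[\kappa_h]\,d\beta$.

For small real $u$, the map $g_u$ is Lipschitz and strongly monotone. It is therefore a bi-Lipschitz bijection of $\mathbb R^p$ with positive Jacobian determinant, and
$$\int\kappa_h(g_u)\det\nabla g_u\,d\beta=1.$$
We may differentiate under the integral, because the $G_i$ have compact support and bounded gradients. Hence $\int\mathcal I[\kappa_h]\,d\beta=0$, and the factor $\beta$ may be replaced by $\beta-\beta_0$.

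After this replacement, the terms of (A.4) with $S\ne\emptyset$ are negligible. Indeed, they contain at most $k-1$ derivatives of $\kappa_h$, and (A.2) applies with $j=1$. In the term with $S=\emptyset$, replacing every $G_i(\beta)$ by $G_i(\beta_0)$ makes a negligible change, by (A.2) with $j=2$. What remains is
$$\int\{\Gamma(v)-\beta_0\}\,\nabla^k\kappa_h(v)[G_1(\beta_0),\dots,G_k(\beta_0)]\,dv .$$
By (A.1) and (A.2), replacing $\Gamma(v)-\beta_0$ by $\Sigma_w^{-1}v$ is also a negligible change. Integration by parts then gives $\Lambda(z_1)$ if $k=1$, and zero if $k\ge2$.

Thus $\Theta_1-\Lambda$ and all $\Theta_k$ with $k\ge2$ are negligible. Since $Ea_i^2\le C$, (A.5) yields
$$E\|T_1-ET_1-\Lambda_1\|^2\le\sum_{k\ge1}\frac{C^kh^{4-2k}}{k!\,(n/2)^k}=h^4\big(e^{2C/(nh^2)}-1\big).$$
The inequality $e^u-1\le ue^u$ completes the proof. ∎

### A.2 Lemmas for the lower bounds

We construct a family whose likelihood is a polynomial in a parameter $v$, while its expectile oscillates rapidly around a linear function of $v$.

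Let $x=(1,x_2,\dots,x_p)^\top$, where $x_2,\dots,x_p$ are independent uniform signs. Let $y$ be independent of $x$ with density $f$, and call the joint law $P_f$. Its parameter is $\theta(f)e_1$, where $\theta(f)$ is the root of
$$\Psi_f(\theta)=\int\psi(y-\theta)f(y)\,dy .$$
The slope of $\Psi_f$ lies in $[-1,-\underline\tau]$, and $\Psi_f''=(2\tau-1)f$.

Fix a smooth positive density $f^{(0)}$ with bounded derivatives, a finite fourth moment and expectile zero, which equals a constant $\gamma$ on $[-1,2]$. To obtain one, smooth a uniform density on a long interval, add light tails, and translate. Also fix a smooth function $\zeta$ supported in $(1,2)$ with $\int\zeta=0$ and $\tau\int y\zeta(y)\,dy=1$.

Call a density *admissible* if it has the form
$$f=f^{(0)}+\phi_1''+\dots+\phi_l''+\alpha\zeta,\qquad l\ge0,$$
and the following hold:

- each $\phi_i$ is smooth and compactly supported in $(-1,1)$, with $\|\phi_i''\|_{(s)}\le\gamma/4$;
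- the supports of the $\phi_i''$ are disjoint and do not contain $\theta(f)$;
- $|\theta(f)|<1$ and $|\alpha|\,\|\zeta\|_{(s)}<\gamma/4$.

A sum of functions with disjoint supports has Hölder norm at most twice the largest of their norms. Hence an admissible $f$ satisfies $\|f\|_{(s)}\le\|f^{(0)}\|_{(s)}+\gamma$. It is at least $\gamma/2$ on $[-1,2]$ and equals $f^{(0)}$ elsewhere. So $P_f\in\mathcal P_s$ when $K$ is large enough.

Let $f$ be admissible and put $\theta_*=\theta(f)$. Call a width $w\in(0,1/3]$ *allowed* if $[\theta_*-2w,\theta_*+2w]$ lies in $(-1,1)$ and avoids the supports of the $\phi_i''$, and if $(|\alpha|+2w)\|\zeta\|_{(s)}<\gamma/4$. All sufficiently small widths are allowed. Fix a width $w_0$ that is allowed for $f^{(0)}$.

For an allowed $w$ and $|v|\le2w$, the density is constant at $\theta_*+v$. Therefore
$$\pi(v):=-\Psi_f(\theta_*+v)=-\Psi_f'(\theta_*)\,v-\tfrac12(2\tau-1)\gamma v^2 .$$
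We regard $\pi$ as a polynomial on $\mathbb C$. It satisfies $|\pi(v)|\le2|v|$ for $|v|\le1$.

Fix a smooth function $\chi$ supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. For an integer $J\ge4$, put $v_j=jw/J$ and define
$$\phi(y)=\operatorname{sgn}(2\tau-1)\,c_\phi\Big(\frac wJ\Big)^{2+s}\sum_{j=1}^J(-1)^j\chi\Big(\frac{y-\theta_*-v_j}{w/J}\Big),\qquad f_v=f+\phi''+\pi(v)\zeta .$$
Choose the constant $c_\phi\le\underline\tau/8$ small enough that $\|\phi''\|_{(s)}\le\gamma/4$ for all $w$ and $J$. For $0\le j\le J$, write $P_j$, $E_j$ and $\theta_j$ for probability, expectation and expectile under $f_{v_j}$. Set
$$\Delta=|2\tau-1|\,c_\phi\,(w/J)^{2+s}.$$

**Lemma 3.** *The densities $f_{v_j}$ are admissible, $\theta_0=\theta_*$, and $|\theta_j-\theta_*|\le2w$. Moreover,*
$$(-1)^j(\theta_j-\theta_*-v_j)\ge\Delta,\qquad1\le j\le J.\tag{A.6}$$

*Proof.* For $\theta\le1$, integration by parts gives
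$$\Psi_{f_v}(\theta)=\Psi_f(\theta)+(2\tau-1)\phi(\theta)+\pi(v).$$
Thus $\Psi_{f_{v_j}}(\theta_*+v_j)$ equals zero for $j=0$, and equals $(-1)^j\Delta$ for $j\ge1$. The bounds on the slope give (A.6), and also
$$|\theta_j-\theta_*-v_j|\le\Delta/\underline\tau\le w/(8J).$$
So $\phi$ is constant near $\theta_j$. The remaining requirements hold because $w$ is allowed. ∎

Put $\xi=\zeta(y)/f_0(y)$. Then $E_0\xi=0$ and $|\xi|\le2\|\zeta\|_\infty/\gamma$. The likelihood ratio of one batch, under $f_v$ relative to $f_0$, is
$$\ell_v=\prod_{i=1}^n\{1+\pi(v)\xi_i\},$$
a polynomial in $v$ of degree at most $2n$.

We count zeros by Jensen's formula. Let $H$ be a polynomial with $H(v)\ne0$ for some $v\in[0,w]$. The formula on the disc of radius $2w$ about $v$ gives
$$\#\{\text{zeros of }H\text{ in }[0,w]\}\le\log_2\frac{\max_{u\in\mathbb C,\,|u|\le3w}|H(u)|}{|H(v)|}.\tag{A.7}$$

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $w$ be allowed, with $w_0/N\le w\le\sqrt{L/n}$, and let $J=\lceil C_1L\rceil$. Let $A$ be as in (1), and let $U$ be an $\mathbb R^p$-valued statistic of one batch with $E_0\|U\|^2\le(7pKN)^2$. Then, with $d_j=(\theta_j-\theta_*)e_1$,*
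$$\max_{1\le j\le J}\|E_j(U-Ad_j)\|\ge\Delta/(2K).$$

*Proof.* Put $\mathsf A(v)=E_0(A\ell_v)$, $\mathsf U(v)=E_0(U\ell_v)$ and
$$H(v)=e_1^\top\operatorname{adj}\{\mathsf A(v)\}\,\mathsf U(v)-v\det\mathsf A(v).$$
This is a real polynomial of degree at most $2np+1$. For complex $|v|\le3w$,
$$E_0|\ell_v|^2=\{1+|\pi(v)|^2E_0\xi^2\}^n\le e^{CL}.$$
By the Cauchy–Schwarz inequality, $|H(v)|\le CNe^{CL}$ on this disc.

Suppose that the conclusion fails. Since $\mathsf A(v_j)\succeq K^{-1}I$, we then have $\|\mathsf A(v_j)^{-1}\mathsf U(v_j)-d_j\|<\Delta/2$ for all $j\ge1$. By (A.6),
$$(-1)^jH(v_j)>K^{-p}\Delta/2.$$
So $H$ has at least $J-1$ zeros in $[0,w]$. Its degree, (A.7) and $w\ge w_0/N$ now give
$$J-1\le\min\{2np+1,\ C\log(eN)+(2+s)\log_2J\}.$$
For large $C_1$, the first bound fails when $L=n$, and the second fails when $L=\log(eN)$. ∎

The next lemma converts accuracy in probability into a bound on a truncated mean.

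**Lemma 5.** *There is an absolute constant $\delta_0>0$ with the following property. Let $(U_t,\lambda_t)$, $t\le b$, be i.i.d. pairs of real variables with $E\lambda_t=0$. Let $a>0$ and $|\theta|\le a$, and suppose that*
$$bE\lambda_1^4\le\delta_0a^4,\qquad P\Big\{\Big|\sum_t(U_t-\theta-\lambda_t)\Big|>a\Big\}\le\delta_0 .$$
*Then $|E\{U_1I(|U_1|\le7a)\}-\theta|\le5a/b$.*

*Proof.* Put $X_t=U_t-\theta-\lambda_t$, and let $X_t'$ be independent copies. Lévy's inequality for symmetric summands gives
$$P(\max_t|X_t-X_t'|>2a)\le2P\Big\{\Big|\sum_t(X_t-X_t')\Big|>2a\Big\}\le4\delta_0.$$
For small $\delta_0$, it follows that $bP(|X_1-X_1'|>2a)\le8\delta_0$. If $\nu$ is a median of $X_1$, then $bP(|X_1-\nu|>2a)\le16\delta_0$.

With positive probability, all $|X_t-\nu|\le2a$ and $|\sum_tX_t|\le a$. Hence $|\nu|\le3a$. Since also $bP(|\lambda_1|>a)\le\delta_0$, we obtain $bP(|U_1|>7a)\le17\delta_0$.

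Let $U_t'=U_tI(|U_t|\le7a)$, $S=\sum_t(U_t'-\theta-\lambda_t)$ and $\sigma^2=\operatorname{Var}S$. Then $P(|S|>a)\le18\delta_0$. The centered summand $Y=U_1'-EU_1'-\lambda_1$ satisfies $Y^4\le(15a)^2Y^2+(15\lambda_1)^4$, so
$$E(S-ES)^4\le3\sigma^4+225a^2\sigma^2+15^4\delta_0a^4 .$$

Suppose that $\sigma>2a$, and let $S'$ be an independent copy of $S$. The Paley–Zygmund inequality bounds $P(|S-S'|>\sigma)$ below by an absolute positive constant. This probability is also at most $36\delta_0$, a contradiction for small $\delta_0$. Hence $\sigma\le2a$. By Chebyshev's inequality, the events $\{|S-ES|\le4a\}$ and $\{|S|\le a\}$ intersect. Therefore $|ES|\le5a$. ∎

The last lemma produces one fixed distribution from a sequence of unfavorable ones.

**Lemma 6.** *Consider a sequence of values $(n,b,w,J)$ with $N\to\infty$ and $w\to0$. For each admissible $f$ and each sufficiently late term, suppose that one of the densities $f_{v_1},\dots,f_{v_J}$ has been selected. Then there are a subsequence with sample sizes $N_l$, selected densities $f^{(l)}$ at those terms, and a density $f^{(\infty)}$ with $P_{f^{(\infty)}}\in\mathcal P_s$, such that*
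$$N_l\big\{\|f^{(\infty)}-f^{(l)}\|_{L^1}+|\theta(f^{(\infty)})-\theta(f^{(l)})|\big\}\to0 .$$
*In particular, the total variation distance between the two laws of $N_l$ observations tends to zero.*

*Proof.* Start with $f^{(0)}$ and $N_0=1$. Given $f^{(l)}$, choose a term with $N_{l+1}>N_l$, so late that $w$ is allowed for $f^{(l)}$ and $w\le2^{-l}/N_l$. Let $f^{(l+1)}$ be the selected perturbation of $f^{(l)}$. It is admissible by Lemma 3.

This step changes the density in $L^1$, the expectile and the coefficient $\alpha$ by at most $Cw$ each. Because the added terms $\phi''$ have disjoint supports, the densities converge pointwise and in $L^1$ to a positive density $f^{(\infty)}$. Their common Hölder bound passes to the limit, by the Arzelà–Ascoli theorem if $s>0$.

All these densities agree outside $[-1,2]$. So the moment bound also passes to the limit, and $\theta(f^{(l)})\to\theta(f^{(\infty)})$. Summing the changes after step $l$ bounds the displayed quantity by $C2^{-l}$. ∎

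### A.3 Technical proof of Theorem 1

Put $\eta=1/(5+2s)$ and fix $c_0\le\min\{(25R_0)^{-2},\eta/C_*\}$. If $h>1$, then $nL<1/c_0$, and the claim follows from $E\|\beta_0+\bar\Lambda\|^2\le C$.

Otherwise $1\le1/h\le\sqrt{c_0}\,n$, so Lemma 2 applies. Independence of the batches gives
$$E\|\bar\beta-\beta_0-\bar\Lambda\|^2\le Ch^{4+2s}+\frac{C_*h^2}Ne^{\eta L}\le\frac C{(nL)^{2+s}}+\frac{CN^{\eta-1}}{nL}.$$
If $nL\ge N^{2\eta}$, the last term is at most $CN^{-1-\eta}$. If not, it is at most
$$CN^{\eta-1}=CN^{-2\eta(2+s)}\le C(nL)^{-(2+s)}.\qquad∎$$

### A.4 Technical proof of Theorem 2

The upper bound follows from Theorem 1 and $E\|\bar\Lambda\|^2\le C/N$.

For the lower bound $c/N$, compare $f^{(0)}$ with $f^{(0)}+cN^{-1/2}\zeta$ for a small constant $c$. Their expectiles differ by at least $cN^{-1/2}$, and their $\chi^2$ divergence is at most $Cc^2/N$. Le Cam's two-point inequality gives the bound.

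For the other term, apply the construction of Section A.2 with $f=f^{(0)}$, $w=w_0\sqrt{L/n}$ and $J=\lceil C_1L\rceil$. Then $\Delta^2\ge c(nL)^{-(2+s)}$. Put $U_t=A_t(T_t-\theta_*e_1)$ and $\bar A=b^{-1}\sum_tA_t$. For $0\le j\le J$,
$$\frac1b\sum_t(U_t-A_td_j)=\bar A\,(\bar\beta-\theta_je_1).\tag{A.8}$$

Let $\mathcal R$ be the maximal risk of $\bar\beta$. We may assume $\mathcal R\le1$. Taking second moments in (A.8) with $j=0$ gives $E_0\|U_1\|^2\le bK^2$, so Lemma 4 applies. Taking expectations in (A.8) gives $\|E_j(U_1-A_1d_j)\|\le K\sqrt{\mathcal R}$. Hence $\mathcal R\ge\Delta^2/(4K^4)$. ∎

### A.5 Technical proof of Theorem 3

If (3) holds, then eventually $L=\log(eN)$, and $N(nL)^{-(2+s)}\to0$. Theorem 1 and Lemma 1 give uniform oracle equivalence.

Suppose that (3) fails, and take any sequence of averaging rules. Pass to a subsequence on which $n\log(eN)\le CN^{1/(2+s)}$. In the rest of this proof, constants may depend on this bound. Then $b\ge c\sqrt N$. Choose
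$$w=w_0\min\{\sqrt{L/n},\,1/\log(eN)\},\qquad J=\lceil C_1L\rceil,\qquad\varepsilon=\Delta/(11pK).$$
These quantities do not depend on the admissible density $f$. They satisfy $w\to0$, $w\ge w_0/N$ and $\varepsilon\ge cN^{-1/2}$.

We claim that, for every admissible $f$ and all sufficiently late terms,
$$\max_{1\le j\le J}P_j\{\|\bar\beta-\hat\beta^\star\|>\varepsilon/(2K)\}>\delta_0/2.\tag{A.9}$$
Suppose that this fails infinitely often, and consider those terms. Write $\mathsf A_j=E_jA$. The weights are bounded and $b\to\infty$, so $\bar A-\mathsf A_j=o_p(1)$ under $P_j$, uniformly in $j$. By Lemma 1, the right side of (A.8) equals
$$\bar A(\bar\beta-\hat\beta^\star)+\mathsf A_j\bar\Lambda+o_p(N^{-1/2}),$$
again uniformly in $j$.

Put $\lambda_t=\mathsf A_j\Lambda_t+(A_t-\mathsf A_j)d_j$ and $a=b\varepsilon$. Then $E_j\lambda_t=0$, and eventually
$$P_j\Big\{\Big\|\sum_t(U_t-\mathsf A_jd_j-\lambda_t)\Big\|>a\Big\}\le\delta_0\quad\text{for all }j\ge1.$$

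We check the other conditions of Lemma 5. First, $\|\mathsf A_jd_j\|\le2Kw\to0$, whereas $a\ge c$. Second, admissible densities have uniformly bounded fourth moments, so
$$E_j\|\lambda_1\|^4\le C(n^{-2}+w^4)\le CL^2/n^2.$$
Since $a^4\ge cb^2/n^2$, it follows that $bE_j\|\lambda_1\|^4/a^4\le CL^2/b\to0$.

Let $U'$ be obtained from $U_1$ by setting to zero each coordinate whose absolute value exceeds $7a$. This statistic does not depend on $j$, and $\|U'\|\le7pKN$. Applying Lemma 5 to each coordinate gives
$$\|E_jU'-\mathsf A_jd_j\|\le5\sqrt p\,\varepsilon<\Delta/(2K)\quad\text{for all }j\ge1.$$
This contradicts Lemma 4 and proves (A.9).

Select a density attaining the maximum in (A.9), and apply Lemma 6. Under the resulting fixed law, $\sqrt N\|\bar\beta-\hat\beta^\star\|$ exceeds a positive constant with probability at least $\delta_0/2-o(1)$ along a subsequence. ∎

### A.6 Technical proof of Theorem 4

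In this proof, constants may also depend on $D$. Put $d=2D$, $\delta=36^{-d}/16$ and $\delta'=\delta/24$. We find constants $w_1\le w_0$ and $C_2$ with the following property. For every admissible $f$, every allowed $w\le w_1/\sqrt{nL}$ and $J=\lceil C_2L\rceil$,
$$\max_{1\le j\le J}P_j\{|\check\beta_1-\theta_j|\ge\Delta\}>\delta'.\tag{A.10}$$

Write $\check\beta_1=Q_1/Q_2$ and define
$$R_v=Q_1Q_2-(\theta_*+v)Q_2^2.$$
This statistic has order at most $d$ and is affine in $v$. Suppose that (A.10) fails. Then (A.6) gives
$$P_j\{(-1)^jR_{v_j}>0\}\ge1-\delta',\qquad1\le j\le J.\tag{A.11}$$
Since $R_v$ need not have any moments, we first reduce the problem to one about random signs.

**Step 1: reduction to signs.** Let $\mathcal G$ be the set of batches with $|\sum_{i\le n}\xi_i|\le C_3\sqrt{nL}$. We have $n|E_j\xi|\le Cnw\le C\sqrt{nL}$. For large $C_3$, it follows that
$$P_j(\mathcal G^c)\le\delta'/N,\qquad0\le j\le J.$$
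When $L=\log(eN)$, this is Hoeffding's inequality. When $L=n$, the set $\mathcal G^c$ is empty.

Take $w_1$ small. On $\mathcal G$ and for complex $|v|\le3w$,
$$\Big|\sum_i\log\{1+\pi(v)\xi_i\}\Big|\le6wC_3\sqrt{nL}+Cnw^2\le6C_3w_1+Cw_1^2 .$$
So we can choose $w_1$ such that $r_v=(\ell_v-1)I_{\mathcal G}$ satisfies $|r_v|\le1/4$ throughout this disc.

Draw $2b$ independent batches $Z=(Z_t^+,Z_t^-)_{t\le b}$ under $P_0$. For real $v\in[0,w]$ and given $Z$, draw independent signs $\sigma_t$ with means
$$m_t(v)=r_v(Z_t^+)-r_v(Z_t^-)\in[-\tfrac12,\tfrac12],$$
and set $\mathcal D_t=Z_t^{\sigma_t}$. The law of $Z$ does not depend on $v$.

The selected batches are independent, with density $1+r_v-E_0r_v$ relative to a batch from $P_0$. At $v=v_j$, the total variation distance of each from a batch drawn under $P_j$ is at most
$$E_0\{|\ell_{v_j}-1|\,I_{\mathcal G^c}\}\le2\delta'/N.$$
So in this experiment, (A.11) holds with $3\delta'=\delta/8$ in place of $\delta'$.

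Averaging over $j$, we can fix a value of $Z$ at which the mean conditional failure probability is at most $\delta/8$. Call $j$ *good* if its conditional failure probability is at most $\delta$. At most $J/8$ indices are not good.

**Step 2: the conditional mean has the correct sign.** For this fixed $Z$, the statistic $R_v$ is a multilinear polynomial of degree at most $d$ in $\sigma$. Let $[R_v]$ be the sum of the absolute values of its coefficients. Its conditional mean is
$$H(v)=R_v(m_1(v),\dots,m_b(v)),$$
which extends to a polynomial in $v$ of degree at most $2nd+1$. For complex $|v|\le3w$, we have $|m_t(v)|\le1/2$, and hence $|H(v)|\le[R_v]$.

We use the following hypercontractive inequality (O'Donnell, 2014, Theorem 10.21). If $R$ has degree at most $d$ in independent signs, each taking both values with probability at least $1/4$, then $\|R\|_4\le6^{d/2}\|R\|_2$. By Hölder's inequality, $\|R\|_1\ge6^{-d}\|R\|_2$. For good $j$, the negative part of $(-1)^jR_{v_j}$ has mean at most $\sqrt\delta\,\|R_{v_j}\|_2$. Therefore
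$$(-1)^jH(v_j)\ge(6^{-d}-2\sqrt\delta)\|R_{v_j}\|_2=\tfrac12\,6^{-d}\|R_{v_j}\|_2>0 .$$

Expand $R_{v_j}$ in the orthonormal products of the variables $(\sigma_t-m_t)/\sqrt{1-m_t^2}$. Each such variable has coefficient sum at most $\sqrt3$, and at most $(b+1)^d$ products occur. Hence $[R_{v_j}]\le(6b)^{d/2}\|R_{v_j}\|_2$. For good $j$ we obtain
$$(-1)^jH(v_j)\ge\tfrac12\,6^{-d}(6b)^{-d/2}[R_{v_j}]>0.\tag{A.12}$$

**Step 3: counting zeros.** At least $J-1-J/4\ge J/2$ pairs of consecutive indices are good. So $H$ has at least $J/2$ zeros in $[0,w]$.

There are also two good grid points $v,v'$ at distance at least $w/2$. Label them so that $[R_v]\ge[R_{v'}]$. Since $R_u$ is affine in $u$, interpolation between these points gives $[R_u]\le16[R_v]$ for complex $|u|\le3w$. The degree bound, (A.7) and (A.12) imply
$$J/2\le\min\big\{2nd+1,\ \log_2\big(32\cdot6^d(6b)^{d/2}\big)\big\}\le CL .$$
This is false for large $C_2$, which proves (A.10).

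**Step 4: conclusion.** Take $f=f^{(0)}$ and $w=w_1/\sqrt{nL}$. Then $\Delta\ge c(nL^3)^{-(2+s)/2}$, and (A.10) gives the first assertion.

For the second, pass to a subsequence on which $n(\log N)^3/N^{1/(2+s)}\to0$, and take
$$w=w_1\min\{(nL)^{-1/2},\,1/\log(eN)\}.$$
Then $w\to0$ and $\sqrt N\Delta\to\infty$. Select a density attaining the maximum in (A.10), and apply Lemma 6. Under the resulting fixed law, $\|\check\beta-\beta_0\|\ge\Delta/2$ with probability at least $\delta'-o(1)$ along a subsequence. Hence $\sqrt N(\check\beta-\beta_0)$ is not bounded in probability. ∎
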